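# Correction terms for the optimal control under logarithmic penalty: sharp lower bounds at a junction point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether higher-order correction terms can speed up path-following for strongly convex linear quadratic control problems with nonnegative controls, as they do in finite dimension. We show that one junction point is an obstruction. Following the central path down to the penalty parameter $\varepsilon$, inside a two-sided neighborhood, takes a number of polynomial arcs of degree $m$ of exact order $1+m^{-1}\log(m+1)\log(1/\varepsilon)$, however the arcs are computed. In the wide neighborhood we assume a regular junction, an identity control weight, and $C^2$ data and starting point. Newton steps with Taylor-type corrections of arbitrary orders, with geometrically bounded parameters, then need a number of linear solves of exact order $\log(1/\varepsilon)$. In particular, no such method of bounded order converges superlinearly.

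**Key-words:** Optimal control, logarithmic penalty, control constraints, higher-order corrections, lower bounds.

## 1 Introduction

This note concerns the speed at which the solutions of a logarithmically penalized control problem can be followed. Consider the problem

$$
\begin{cases}
\displaystyle \operatorname*{Min}_u\ J(u):=\tfrac12\int_0^T\big[(u-r)^\top R(u-r)+(y-\bar y)^\top Q(y-\bar y)\big]dt+\tfrac12\,y(T)^\top Gy(T),\\[2mm]
\dot y=Ay+Bu,\qquad y(0)=y^0,\qquad u(t)\in\mathbb R^d_+ .
\end{cases}\tag{1}
$$

The data $A,B,Q,R,r,\bar y$ are continuous functions of time. The symmetric matrices $Q(t)$ and $G$ are positive semidefinite, and $R(t)$ is symmetric positive definite.

Write the $L^2$ gradient of $J$ as $Mu+q$. Products, quotients and inequalities between vectors are understood componentwise. Adding $-\varepsilon\sum_i\int\log u_i$ to the cost leads to the optimality system

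$$
s=Mu+q,\qquad us=\varepsilon,\qquad u,s\ge0. \tag{2}
$$

For each $\varepsilon\ge0$ it has a unique solution $z_\varepsilon=(u_\varepsilon,s_\varepsilon)$ in $X^2$, where $X:=C([0,T];\mathbb R^d)$; see [3, 5]. The curve $\varepsilon\mapsto z_\varepsilon$ is the *central path*, and $u_0$ solves (1).

For $z=(u,s)\in X^2$ define the gap and the residual by

$$
\mu(z):=\frac1{dT}\int_0^T u\cdot s\,dt,\qquad e(z):=s-Mu-q .
$$

Given $\gamma\in(0,1)$, the *wide* and the *two-sided* neighborhoods of the path are

$$
\mathcal W:=\{z:\ u,s>0,\ us\ge\gamma\mu,\ \|e\|_\infty\le\sqrt\mu/\gamma\},\qquad
\mathcal N:=\{z\in\mathcal W:\ us\le\mu/\gamma\}. \tag{3}
$$

We call $z$ *feasible* if $e(z)=0$.

In finite dimension, the effect of a lack of strict complementarity is well understood. Monteiro and Wright [12] showed that it prevents superlinear convergence of the usual first-order methods. Mizuno [10] and Sturm [15] restored superlinear convergence by means of correction terms. Stoer, Wechs and Mizuno [14] reached arbitrarily high orders with Taylor expansions in $\sqrt\varepsilon$. See Liu and Potra [8] for the wide neighborhood, and [11] for a recent extension to semidefinite programs. Thus, on a fixed convex quadratic program, $O(\log\log(1/\varepsilon))$ linear solves give accuracy $\varepsilon$.

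For optimal control, Alvarez, Bonnans and Laurent-Varin [4] expanded the central path of a model example with one junction and found a term $\varepsilon\log\varepsilon$. In their concluding remarks they asked for control analogues of the expansions and correction terms that give superlinear convergence. Alvarez, Bolte, Bonnans and Silva [3] extended the expansion to general linear quadratic problems.

On the algorithmic side, Weiser [18] proved linear convergence of a short-step method in function space. Superlinear convergence was obtained by Schiela and Weiser [13], who eliminate the control, and by Ulbrich and Ulbrich [17], who add a smoothing step. Both devices are nonlinear pointwise operations. To our knowledge, it has remained open whether correction terms can replace them. The lower bounds of Todd and Ye [16] and of Allamigeon, Benchimol, Gaubert and Joswig [1] concern specially built linear programs of growing dimension, and do not address the asymptotic rate on a given problem.

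We give a negative answer in two settings. Each bound holds for *every* problem that satisfies its assumptions.

* Suppose that some component of $u_0$ vanishes at one time and is positive at another. Then the number of polynomial arcs of degree $m$ needed to reach $\mu\le\varepsilon$ from $\mu=1$ inside $\mathcal N$ is of exact order $1+m^{-1}\log(m+1)\log(1/\varepsilon)$ (Theorem 5). The arcs may even be chosen with knowledge of the solution.
* Suppose that $R=I$, that there is a regular junction, and that the data and the starting point are $C^2$. Then corrected Newton steps with geometrically bounded parameters and iterates in $\mathcal W$ need a number of linear solves of exact order $\log(1/\varepsilon)$ (Theorem 6). The order of the corrections may vary without bound.

Some restriction on the directions is necessary in the second result. For the example of [4] and small $\gamma$, we construct a polygonal line in $\mathcal W$ that reaches $\mu\le\varepsilon$ with $O(\log\log(1/\varepsilon))$ segments (Proposition 8).

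Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 A general oscillation theorem

Near a junction, the components of a pair in $\mathcal N$ behave like $h^2/(x+h)$, where $h=\sqrt\mu$ and $x$ takes all small values. The next theorem limits the variation of $h$ when all these functions are comparable to polynomials. It involves no control theory, so we state it separately. In this section the constants depend only on $\Lambda$.

**Theorem 1.** *Let $h$ be a positive continuous function on a compact interval $I$, and let $\Lambda\ge1$ and $m\ge1$. Assume that for every $x\ge0$ there is a real polynomial $P_x$ of degree at most $m$ such that*

$$
\Lambda^{-1}\frac{h^2}{x+h}\le P_x\le\Lambda\,\frac{h^2}{x+h}\quad\text{on } I. \tag{4}
$$

*Then $\log(\max h/\min h)\le Cm/\log(m+1)$.*

We first prove a weaker bound that uses only the dimension.

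**Lemma 2.** *Let $h$ be as above. If (4) holds for all $x>0$ with functions $P_x$ that belong to a vector space of dimension $n$, then $\log(\max h/\min h)\le Cn$.*

**Proof.** Let $a:=1+4\Lambda^2$ and suppose that $\max h\ge a^{2n}\min h$. Choose $\theta_j\in I$ with $h(\theta_j)=x_j:=a^{2j}\min h$, for $0\le j\le n$. Consider the matrix with entries $x_i^{1/2}x_j^{-3/2}P_{x_i}(\theta_j)$. These entries are within a factor $\Lambda$ of $\sqrt{x_ix_j}/(x_i+x_j)\le a^{-|i-j|}$.

The diagonal entries are at least $1/(2\Lambda)$. In each row, the other entries have a sum less than $2\Lambda/(a-1)=1/(2\Lambda)$. The matrix is therefore invertible. Hence the $n+1$ functions $P_{x_i}$ are linearly independent, a contradiction. ∎

**Proof of Theorem 1.** By Lemma 2 we may assume $m\ge3$. The hypothesis is preserved by restriction to a subinterval and by affine changes of variable. Restricting to the interval between a minimum point and a maximum point, we may assume that $I=[0,1]$ and $h(0)=\min h$.

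Put $b:=m/\log m\ge\sqrt m$. For $\varphi\in\mathbb R/2\pi\mathbb Z$, let $H(\varphi):=\log h(\sin^2(\varphi/2))$. We use the Poisson kernel

$$
\Pi_y(\sigma):=\frac1{2\pi}\,\frac{\sinh y}{\cosh y-\cos\sigma},\qquad\text{for which}\qquad
\frac{cy}{y^2+\sigma^2}\le\Pi_y(\sigma)\le\frac1{2y}
$$

when $0<y\le1$ and $|\sigma|\le\pi$. Every positive trigonometric polynomial $F$ of degree at most $m$ satisfies

$$
\log F\le\Pi_y*\log F+my. \tag{5}
$$

Indeed, by the Fejér–Riesz theorem, $F$ is a constant times a product of at most $m$ factors $|1-\zeta e^{i\varphi}|^2$ with $|\zeta|<1$. In the logarithm of such a factor, convolution with $\Pi_y$ replaces $\zeta$ by $\rho\zeta$, where $\rho=e^{-y}$. Then (5) follows from $|1-\rho\zeta|^2-\rho|1-\zeta|^2=(1-\rho)(1-\rho|\zeta|^2)\ge0$.

*Step 1: an integral bound.* For $x=e^\xi$, (4) gives

$$
\log P_x(\sin^2(\varphi/2))=\tfrac32H(\varphi)-\tfrac12\xi-\tfrac12|H(\varphi)-\xi|+O(1).
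$$

Fix $\varphi$, choose $\xi=H(\varphi)$, and apply (5) at the point $\varphi$ with $y=1/m$. This yields

$$
\int\Pi_{1/m}(\varphi-\varphi')\,|H(\varphi')-H(\varphi)|\,d\varphi'\le3\,(\Pi_{1/m}*H-H)(\varphi)+C .
$$

The function $\Pi_{1/m}*H-H$ has mean zero. Integrating in $\varphi$, we obtain

$$
\iint\Pi_{1/m}(\varphi-\varphi')\,|H(\varphi')-H(\varphi)|\,d\varphi\,d\varphi'\le C. \tag{6}
$$

*Step 2: level sets.* We quantify the familiar fact that an indicator function just fails to belong to $H^{1/2}$. Set

$$
\eta:=m^{-1/2},\qquad H^*:=\max_{[0,1]}\log h,\qquad H_*:=\max_{[0,1/m]}\log h .
$$

Take a level $\xi$ with

$$
H_*<\xi<H^*-2\sqrt m-4\log\Lambda, \tag{7}
$$

and let $E:=\{H>\xi\}$. This set does not meet $[0,\eta]$. Moreover $|E|\ge\eta$. Otherwise every translate of $\Pi_\eta$ would give $E$ a mass at most $1/2$. Applying (5) to $P_0$, with $y=\eta$, at a maximum point of $H$, we would get $H^*\le\frac12(H^*+\xi)+\sqrt m+2\log\Lambda$, contrary to (7).

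Let $0<\ell\le\eta$. We claim that the pairs $(\varphi,\varphi')\in E\times E^c$ at distance at most $\ell$ form a set of measure at least $\ell^2/4$. The continuous function $a\mapsto|E\cap[a,a+\ell]|$ vanishes at $0$. If it takes the value $\ell/2$, the claim is clear. If not, it is everywhere less than $\ell/2$, and the measure in question is at least $|E|\ell/2\ge\ell^2/2$.

The lower bound on the Poisson kernel implies

$$
\Pi_{1/m}(\sigma)\ge\frac cm\int_{1/m}^{\eta}\mathbf 1_{\{|\sigma|\le\ell\}}\,\frac{d\ell}{\ell^3}.
$$

With the claim, this gives

$$
\iint_{E\times E^c}\Pi_{1/m}(\varphi-\varphi')\,d\varphi\,d\varphi'\ge\frac cm\int_{1/m}^\eta\frac{d\ell}{\ell}=\frac c{2b}.
$$

The integral of the left side over all $\xi\in\mathbb R$ is half the left side of (6). Hence the interval (7), if nonempty, has length at most $Cb$. In all cases $H^*-H_*\le Cb$.

We have not yet used that $h(0)=\min h$. The same argument therefore applies on $[0,m^{-1}]$ and on $[0,m^{-2}]$. If $\theta^*$ maximizes $h$ on $[0,m^{-3}]$, we conclude that

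$$
\max_{[0,1]}h\le e^{Cb}\,h(\theta^*). \tag{8}
$$

*Step 3: reduction of the degree.* By (4) and (8), $\max_{[0,1]}P_x\le e^{Cb}P_x(\theta^*)$, uniformly in $x$. Recall Bernstein's bound

$$
|P_x(\zeta)|\le e^{2m\sqrt{|\zeta|}}\max_{[0,1]}|P_x|,\qquad\zeta\in\mathbb C .
$$

It follows by writing $\zeta=\sin^2(\varphi/2)$: we have $|\operatorname{Im}\varphi|\le2\sqrt{|\zeta|}$, and a trigonometric polynomial of degree $m$ grows at most by the factor $e^{m|\operatorname{Im}\varphi|}$ off the real axis.

Thus $|P_x|\le e^{Cb}P_x(\theta^*)$ on the disc $|\zeta-\theta^*|\le2/m$. By Jensen's formula, $P_x$ has at most $Cb$ zeros with $|\zeta-\theta^*|\le1/m$.

Let $U_x(\theta)$ be the product of the factors $(\theta-\zeta)/(\theta^*-\zeta)$ over the remaining zeros. It is a real polynomial. On $[0,m^{-3}]$ each factor is within $m^{-2}$ of $1$, so $|U_x-1|\le e^{1/m}-1\le1/2$. The polynomials $P_x/U_x$ have degree at most $Cb$, and they satisfy (4) on $[0,m^{-3}]$ with $2\Lambda$ in place of $\Lambda$. Lemma 2 gives $h(\theta^*)\le e^{Cb}h(0)$. Together with (8), this proves the theorem. ∎

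The matching construction uses a fast decreasing polynomial. The general theory of such polynomials is due to Ivanov and Totik [7]. We include a direct proof of the case that we need.

**Lemma 3.** *Let $n=2^\nu$, where $\nu\ge1$ is an integer. There is an even trigonometric polynomial $V_n$ of degree at most $\nu n$ such that $\int_{-\pi}^\pi V_n=1$ and $0\le V_n(\sigma)\le2ne^{-n|\sigma|/10}$ for $|\sigma|\le\pi$.*

**Proof.** Set

$$
F_j(\sigma):=\Big(\frac{\sin(2^{j-1}\sigma)}{2^j\sin(\sigma/2)}\Big)^2\in[0,1],\qquad V:=\prod_{j=1}^\nu F_j^{\,n2^{-j}} .
$$

The degree of $V$ is at most $\nu n$. If $2\pi/n\le|\sigma|\le\pi$, some $j\in\{1,\dots,\nu\}$ satisfies $2\pi\le2^j|\sigma|<4\pi$. Then $F_j(\sigma)\le1/4$, so $V(\sigma)\le4^{-n|\sigma|/(4\pi)}$. Since also $V\le1$, we have $V\le2e^{-n|\sigma|/10}$ on $[-\pi,\pi]$.

If $|\sigma|\le1/n$, then $F_j(\sigma)\ge1-4^j\sigma^2/12$, so $V(\sigma)\ge1-n^2\sigma^2/6\ge5/6$. Hence $\int V\ge1/n$, and we take $V_n:=V/\int V$. ∎

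## 3 Polynomial arcs near the central path

From now on the constants may depend on problem (1) and on $\gamma$. We have $M=R+K$, where $Kv=B^\top p$ and

$$
\dot\xi=A\xi+Bv,\quad\xi(0)=0;\qquad-\dot p=A^\top p+Q\xi,\quad p(T)=G\xi(T).
$$

Consequently $K$ is compact on $X$, and

$$
\langle Kv,v\rangle\ge0,\qquad\|Kv\|_\infty\le C\|v\|_2. \tag{9}
$$

At a positive pair $z=(u,s)$ we write $w:=u+s$, so that $w\ge2\sqrt{us}$. The *Newton system* at $z$, with right-hand side $(f,g)\in X^2$, is

$$
s\,\Delta u+u\,\Delta s=f,\qquad\Delta s-M\Delta u=g. \tag{10}
$$

The following estimates are of a standard type; compare [3, 17, 18].

**Lemma 4.** *Let $z\in X^2$ be positive, and let $\|\cdot\|$ denote either the $L^2$ or the $L^\infty$ norm. The constants below do not depend on $z$ or $\varepsilon$.*

*(i) $\|u-u_0\|+\|s-s_0\|\le C(\|\sqrt{us}\|+\|e(z)\|)$.*

*(ii) System (10) has a unique solution in $X^2$, and $\|\Delta u\|+\|\Delta s\|\le C(\|f/w\|+\|g\|)$.*

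*(iii) There is $\kappa>0$ such that, for all $t$, the logarithm of every component of $z_\varepsilon(t)$ is a $\kappa$-Lipschitz function of $\log\varepsilon$.*

**Proof.** Suppose that $v\in X$ and a continuous scalar function $F\ge0$ satisfy

$$
v\cdot Mv\le F\,(F+|v|+|Mv|)\quad\text{on }[0,T]. \tag{11}
$$

Integrating and using (9), we get $\|v\|_2\le C\|F\|_2$. Hence $\|Kv\|_\infty\le C\|F\|_\infty$. Then (11) gives $c|v|^2\le v\cdot Rv\le C\|F\|_\infty(\|F\|_\infty+|v|)$ at each time. Thus $\|v\|+\|Mv\|\le C\|F\|$ in both norms.

(i) Let $v=u-u_0$. Then $v(Mv+e)=(u-u_0)(s-s_0)\le us$, so (11) holds with $F=|\sqrt{us}|+|e|$.

(ii) With $v=\Delta u$, the system reduces to $(sv+uMv)/w=f_0:=(f-ug)/w$. Each component of $f_0$ lies between the corresponding components of $v$ and $Mv$. Hence $(v-f_0)(Mv-f_0)\le0$, and (11) holds with $F=|f_0|$. This gives the estimate and uniqueness. The matrices $\operatorname{diag}(s)+\operatorname{diag}(u)R$ are invertible and $K$ is compact, so existence follows from the Fredholm alternative.

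(iii) By (ii) and the implicit function theorem, the path is differentiable for $\varepsilon>0$. Its derivative $(u',s')$ with respect to $\log\varepsilon$ solves (10) with $f=\varepsilon$ and $g=0$. Therefore $|u'|+|s'|\le C\sqrt\varepsilon$ and $u'/u+s'/s=1$. In each component, one of $u$ and $s$ is at least $\sqrt\varepsilon$. So one of the two ratios is bounded, and then so is the other. ∎

The only assumption of this section is the following.

**(H1)** For some $i$, the function $u_{0,i}+s_{0,i}$ vanishes somewhere on $[0,T]$, but not identically.

It holds whenever $u_{0,i}$ is zero at one time and positive at another. Indeed, both $u_{0,i}$ and $s_{0,i}$ vanish on the relative boundary of $\{u_{0,i}>0\}$ in $[0,T]$.

An *arc of degree $m$* is a polynomial map $[0,1]\to X^2$ of degree at most $m$. Let $N_m(\varepsilon)$ be the least number of such arcs, contained in $\mathcal N$ and placed end to end, that join a pair with $\mu=1$ to a pair with $\mu\le\varepsilon$.

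**Theorem 5.** *Assume (H1). There are $c,C>0$ such that, for all $m\ge1$ and $\varepsilon\in(0,1)$,*

$$
c\,\frac{\log(m+1)}m\,\log\frac1\varepsilon\ \le\ N_m(\varepsilon)\ \le\ 3+C\,\frac{\log(m+1)}m\,\log\frac1\varepsilon. \tag{12}
$$

*The upper bound is achieved with feasible arcs.*

**Proof.** *Lower bound.* We claim that for each $x\ge0$ there is a linear form $\Xi_x$ on $X^2$ such that

$$
\Xi_x(z)\asymp\frac{\mu(z)}{x+\sqrt{\mu(z)}}\qquad\text{for all } z\in\mathcal N\text{ with }\mu(z)\le1, \tag{13}
$$

with constants independent of $x$.

By (H1) and continuity, the range of $u_{0,i}+s_{0,i}$ is an interval $[0,\bar x]$ with $\bar x>0$. Let $x\le\bar x$ be its value at time $t$. Suppose that $u_{0,i}(t)=x$ and $s_{0,i}(t)=0$; the other case is symmetric. For $z\in\mathcal N$, Lemma 4(i) gives

$$
|u_i(t)-x|\le C\sqrt\mu,\qquad s_i(t)\le C\sqrt\mu .
$$

Since $u_i(t)s_i(t)\asymp\mu$, the second inequality implies $u_i(t)\ge c\sqrt\mu$. The first then implies $u_i(t)\asymp x+\sqrt\mu$. So $\Xi_x(z):=s_i(t)$ satisfies (13). For $x>\bar x$ and $\mu\le1$ we have $x+\sqrt\mu\asymp x$, and we take $\Xi_x:=(\bar x/x)\,\Xi_{\bar x}$. This proves the claim.

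Now let $z(\theta)$ be an arc of degree $m$ in $\mathcal N$. On any interval where $\mu(z(\theta))\le1$, Theorem 1 applies with $h=\sqrt{\mu(z(\cdot))}$ and $P_x=\Xi_x(z(\cdot))$. Hence $\min(\log\mu,0)$ decreases by at most $Cm/\log(m+1)$ between the two ends of the arc. Summing over the arcs gives the lower bound.

*Upper bound.* Choose $\delta\in(0,1)$ with $(1-\delta)^2\ge\gamma(1+\delta)^2$. For $a>0$, the set

$$
\mathcal B_a:=\{z\text{ feasible}:\ (1-\delta)z_a\le z\le(1+\delta)z_a\}
$$

is convex and contained in $\mathcal N$. Fix $\beta>0$ so small that

$$
e^{\kappa\beta}\le1+\delta,\qquad 2\int_{\mathbb R}e^{-|v|/10}\big(e^{\kappa\beta|v|}-1\big)\,dv\le\delta .
$$

By Lemma 4(iii), the segment from $z_a$ to $z_{ae^{-\beta}}$ lies in $\mathcal B_a$. This settles the case $m=1$.

For $m\ge2$, let $\nu$ be the largest integer with $\nu2^\nu\le m$. Then $n:=2^\nu\ge cm/\log m$. Set

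$$
a(\varphi):=a\exp\big(-\beta n\sin^2(\varphi/2)\big),\qquad Z(\varphi):=\int_{-\pi}^\pi V_n(\sigma)\,z_{a(\varphi-\sigma)}\,d\sigma .
$$

The map $Z$ is an even trigonometric polynomial of degree at most $m$. It is therefore an arc of degree $m$ in the variable $\theta=\sin^2(\varphi/2)$. Its values are averages of feasible pairs, so they are feasible.

By Lemma 4(iii), each component of $z_{a(\varphi-\sigma)}/z_{a(\varphi)}$ differs from $1$ by at most $e^{\kappa\beta n|\sigma|}-1$. Lemma 3 and the choice of $\beta$ then give $Z(\varphi)\in\mathcal B_{a(\varphi)}$ for all $\varphi$. Adding one segment at each end, we join $z_a$ to $z_{ae^{-\beta n}}$ by three feasible arcs in $\mathcal N$. It remains to start from $a=1$ and repeat this $\lceil\log(1/\varepsilon)/(\beta n)\rceil$ times. ∎

**Remark.** The junction is what causes the growth in (12). Suppose instead that $u_0+s_0>0$ on $[0,T]$. On the segment $z_0+\theta(z_a-z_0)$ we have

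$$
us=\theta a\,\big[\theta+(1-\theta)(u_0/u_a+s_0/s_a)\big].
$$

The bracket tends uniformly to $1$ as $a\downarrow0$. So $N_1(\varepsilon)$ is bounded in this case.

**Remark.** Assume (H1). By (13) and Lemma 2, $\log\mu$ varies by at most $C(m+1)$ along any continuous curve in $\mathcal N\cap\{\mu\le1\}$ that lies in an affine subspace of dimension $m$. This covers searches along ellipses and searches in a subspace.

## 4 Correction terms in the wide neighborhood

We now require only that the iterates belong to $\mathcal W$. Nothing is required between two iterates. In exchange, we specify how the directions are computed, and we assume the following.

**(H2)** $R=I$, the data are of class $C^2$, and some component of $u_0$ has distinct finite one-sided derivatives at some $\tau\in(0,T)$.

A regular junction in the sense of [4] provides such a time $\tau$.

Fix $\Gamma\ge1/\gamma$. A *corrected Newton step of order $m$* from $z\in\mathcal W$ solves, for $j=1,\dots,m$, the linear systems

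$$
s\,\Delta^ju+u\,\Delta^js=\mu\,\psi_j\Big(\frac{us}\mu\Big)+\sum_{\substack{i,l\ge1\\ i+l\le j}}c_{jil}\,\Delta^iu\,\Delta^ls,\qquad\Delta^js-M\Delta^ju=\rho_j\,e(z), \tag{14}
$$

where $\mu=\mu(z)$ and $\psi_j$ acts componentwise. It then returns

$$
u^+=u+\sum_{j=1}^m\alpha_j\Delta^ju,\qquad s^+=s+\sum_{j=1}^m\beta_j\Delta^js .
$$

The real parameters and the $C^2$ functions $\psi_j$ may be chosen anew at each step, by any rule, subject to

$$
|c_{jil}|\le\Gamma,\qquad|\alpha_j|,\ |\beta_j|,\ |\rho_j|\le\Gamma^j,\qquad\frac{|\psi_j(v)|}v,\ |\psi_j'(v)|,\ v|\psi_j''(v)|\le\Gamma^j\quad(v\ge\gamma). \tag{15}
$$

The usual primal-dual step has $m=1$, $\psi_1(v)=\sigma-v$ and $\rho_1=-1$, with centering parameter $\sigma$ and step lengths in $[0,1]$. Mehrotra's corrector [9] has $m=2$.

The definition also contains the Taylor polynomials, of any order and evaluated at any $\theta\in[0,1]$, of the curves defined by

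$$
u(\theta)s(\theta)=\Big(1+\sum_{j\ge1}a_j\theta^j\Big)us+\Big(\sum_{j\ge1}b_j\theta^j\Big)\mu,\qquad e(z(\theta))=\Big(1+\sum_{j\ge1}\rho_j\theta^j\Big)e(z),
$$

provided that the coefficients obey a fixed geometric bound. Here $\psi_j(v)=a_jv+b_j$, while $c_{jil}=-1$ if $i+l=j$ and $c_{jil}=0$ otherwise. The factor $(1-\theta)^2$ in front of $us$ and $e(z)$ gives the expansion in the square root of the gap, which underlies superlinear convergence in finite dimension [8, 14].

**Theorem 6.** *Assume (H2).*

*(i) Let $z^0,z^1,\ldots\in\mathcal W$, where $z^0$ is of class $C^2$ and $z^{k+1}$ is obtained from $z^k$ by a corrected Newton step of order $m_k$. Let $n_k:=m_0+\dots+m_{k-1}$ be the number of linear systems solved. Then*

$$
\|u^k-u_0\|_1\ge c\,e^{-Cn_k},\qquad\mu(z^k)\ge c\,e^{-Cn_k}. \tag{16}
$$

*Here $C$ depends only on the problem, $\gamma$ and $\Gamma$, while $c$ also depends on $z^0$.*

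*(ii) There is such a sequence, with all $m_k=1$, for which $\mu(z^k)+\|u^k-u_0\|_\infty\le Ce^{-ck}$.*

In particular, if the orders are bounded, then neither the gap nor the control converges superlinearly, in the Q-sense or in the R-sense. Part (ii) is the known linear convergence of short steps (compare [18]), included to show that (i) is sharp.

The idea for (i) is that a good approximation of a corner must have a large second derivative, whereas each linear solve increases the second derivative by at most a constant factor. A direct estimate of this factor contains the ratio $\dot u^2/w$, whose denominator tends to zero at the junction. The positivity of the iterates controls this ratio.

To avoid boundary effects, we use the operator $\partial:=t(T-t)\,d/dt$. It is the derivative with respect to $T^{-1}\log(t/(T-t))$, a variable that ranges over $\mathbb R$. For a scalar function $f\in C^2([0,T])$ we have $\|\partial^2f\|_\infty\le C\|f\|_{C^2}$, and Glaeser's inequality [6] reads

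$$
f\ge0\quad\Longrightarrow\quad(\partial f)^2\le2f\,\|\partial^2f\|_\infty. \tag{17}
$$

Indeed, Taylor's formula shows that $f+v\,\partial f+\frac12v^2\|\partial^2f\|_\infty\ge0$ for every $v\in\mathbb R$. Define

$$
L(z):=1+\|u\|_\infty+\|s\|_\infty+\|\partial^2u\|_\infty+\|\partial^2s\|_\infty .
$$

**Lemma 7.** *Assume (H2). Let $z\in\mathcal W$ be of class $C^2$, and let $z^+$ result from a corrected Newton step of order $m$. Then $z^+$ is of class $C^2$ and $L(z^+)\le e^{Cm}L(z)$, where $C$ depends only on the problem, $\gamma$ and $\Gamma$.*

**Proof.** Since the data are $C^2$, so is $q$. The differential equations that define $K$ also give

$$
\|Kv\|_{C^2}\le C\|v\|_\infty\qquad(v\in X). \tag{18}
$$

Write $L=L(z)$ and $\ell:=\sqrt{L/w}$. Then $2\sqrt{\gamma\mu}\le w\le L$ and $w\ell^2=L$. For $f\in C^2([0,T];\mathbb R^d)$, let $[f]$ be the least number such that

$$
\|f\|_2\le[f]\sqrt\mu\qquad\text{and}\qquad|\partial^jf|\le[f]\,w\,\ell^j\quad(j=0,1,2),
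$$

the last inequalities holding componentwise on $[0,T]$. This is a norm. We establish four of its properties.

*(a) Products.* By (17), $(\partial u)^2\le2Lu$ and $(\partial s)^2\le2Ls$. Hence $|\partial^ju|+|\partial^js|\le Cw\ell^j$ for $j\le2$, and consequently $|\partial^j(1/w)|\le C\ell^j/w$. It follows that

$$
|\partial^j(u/w)|+|\partial^j(s/w)|\le C\ell^j,\qquad|\partial^j(g/w)|\le C[g]\,\ell^j .
$$

By Leibniz's rule,

$$
[fu/w]+[fs/w]\le C[f],\qquad[fg/w]\le C[f][g]. \tag{19}
$$

*(b) Uniformly small functions.* We have

$$
[g]\le C\big(\|g\|_\infty/\sqrt\mu+\|\partial^2g\|_\infty/L\big). \tag{20}
$$

To see this, normalize the parenthesis to $1$. Then $|g|\le\sqrt\mu\le Cw$ and $|\partial^2g|\le w\ell^2$. Applying (17) to $g+\sqrt\mu$ gives $(\partial g)^2\le4\sqrt\mu\,L\le Cw^2\ell^2$, which proves (20).

The residual $e(z)=s-u-Ku-q$ satisfies $\|\partial^2e\|_\infty\le CL$ by (18), and $\|e\|_\infty\le\sqrt\mu/\gamma$ by (3). Hence $[e(z)]\le C$.

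*(c) Right-hand sides.* Let $\omega:=us$ and $f:=\Gamma^{-j}\mu\,\psi_j(\omega/\mu)$. From (17) we obtain

$$
(\partial\omega)^2\le2s^2(\partial u)^2+2u^2(\partial s)^2\le4L\omega w,\qquad|\partial^2\omega|\le Lw+4L\sqrt\omega\le3Lw .
$$

Using (15) and $4\omega\le w^2$, we deduce

$$
|f|\le\omega\le w^2,\qquad|\partial f|\le|\partial\omega|\le w^2\ell,\qquad|\partial^2f|\le|\partial^2\omega|+\frac{(\partial\omega)^2}\omega\le7w^2\ell^2 .
$$

In addition, $|f|/w\le\sqrt\omega$ and $\|\sqrt\omega\|_2^2=dT\mu$. With the bounds on $\partial^j(1/w)$, this gives

$$
\big[\mu\,\psi_j(us/\mu)/w\big]\le C\,\Gamma^j. \tag{21}
$$

*(d) Linear solves.* If $f$ and $g$ are $C^2$, then the solution of (10) is $C^2$ and

$$
[\Delta u]+[\Delta s]\le C\big([f/w]+[g]\big). \tag{22}
$$

Again normalize the parenthesis to $1$. Lemma 4(ii) gives $\|\Delta u\|_2\le C\sqrt\mu$ and $\|\Delta u\|_\infty\le CL$. By (9), (18) and (20), it follows that $[K\Delta u]\le C$. Since $R=I$, system (10) can be written as

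$$
\Delta u=\frac fw-\frac uw\,(K\Delta u+g),\qquad\Delta s=\frac fw+\frac sw\,(K\Delta u+g).
$$

So the solution is $C^2$, and (22) follows from (19).

We now apply these estimates to (14). The numbers $D_j:=[\Delta^ju]+[\Delta^js]$ satisfy

$$
D_j\le C_1\Gamma^j+C_1\sum_{i+l\le j}D_iD_l
$$

for some constant $C_1\ge1$. Fix $\zeta\in(0,\frac12]$ with $C_1\sum_{j\ge1}(\Gamma\zeta)^j\le1/(8C_1)$. The sums $S_j:=\sum_{1\le i\le j}D_i\zeta^i$ satisfy

$$
S_0=0,\qquad S_j\le\frac1{8C_1}+2C_1S_{j-1}^2 .
$$

By induction $S_j\le1/(4C_1)$, and hence $D_j\le\zeta^{-j}$. Finally, $\|f\|_\infty+\|\partial^2f\|_\infty\le CL[f]$ for every $f$. Therefore

$$
L(z^+)\le L+CL\sum_{j=1}^m(\Gamma/\zeta)^j\le e^{Cm}L .\qquad∎
$$

**Proof of Theorem 6.** (i) Let $z\in\mathcal W$ be of class $C^2$, and write $L=L(z)$. Let $i$ be the component in (H2), and let $a\ne0$ be the right derivative of $u_{0,i}$ at $\tau$ minus its left derivative.

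Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and set $\chi_\delta(t):=\chi((t-\tau)/\delta)$. The one-sided expansions of $u_{0,i}$ at $\tau$ give $\int u_{0,i}\,\ddot\chi_\delta\,dt\to a$ as $\delta\downarrow0$. On a fixed neighborhood of $\tau$, (17) gives $|\ddot u|\le C(|\partial^2u|+|\partial u|)\le CL$. Hence, for all $\delta\le\delta_0$, with $\delta_0$ independent of $z$,

$$
\frac{|a|}2\le\Big|\int\ddot u_i\,\chi_\delta\,dt\Big|+\Big|\int(u_{0,i}-u_i)\,\ddot\chi_\delta\,dt\Big|\le CL\delta+C\delta^{-2}\|u-u_0\|_1 .
$$

Choose $\delta=c/L$ with $c$ small. Together with Lemma 4(i) in the $L^2$ norm, this yields

$$
cL^{-2}\le\|u-u_0\|_1\le C\sqrt{\mu(z)} .
$$

By Lemma 7, $L(z^k)\le e^{Cn_k}L(z^0)$, and (16) follows.

(ii) Fix a small $\delta>0$. Let $z$ be positive and feasible, with $|us-\varepsilon|\le\delta\varepsilon$ componentwise. Such a pair belongs to $\mathcal N$. Put $\varepsilon^+:=(1-\delta)\varepsilon\le\mu(z)$, and solve (10) with $f=\varepsilon^+-us$ and $g=0$. This is a corrected Newton step of order one.

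By Lemma 4(ii), $|\Delta u\,\Delta s|\le C\delta^2\varepsilon\le\delta\varepsilon^+$. For $\alpha\in[0,1]$ it follows that

$$
(u+\alpha\Delta u)(s+\alpha\Delta s)=(1-\alpha)us+\alpha\varepsilon^++\alpha^2\Delta u\,\Delta s>0 .
$$

So the full step gives a positive feasible pair with $|u^+s^+-\varepsilon^+|\le\delta\varepsilon^+$.

Start from the central point $z_1$. It is $C^2$, because $u_1s_1=1$ and $s_1-u_1=Ku_1+q$ is $C^2$. Iterating and applying Lemma 4(i) gives the result. ∎

## 5 Model example

The example of [4] is

$$
\operatorname{Min}\ \tfrac12\int_0^1(u-2t)^2dt+\tfrac12y(1)^2;\qquad\dot y=u\ge0,\quad y(0)=\tfrac34. \tag{23}
$$

Here $Mu+q=u-2t+\frac34+\int_0^1u$, and the solution is $u_0=[2t-1]_+$, $s_0=[1-2t]_+$. Both (H1) and (H2) hold, so Theorems 5 and 6 apply.

We first show that Theorem 5 does not extend to the wide neighborhood. In the terminology of [2], the straight line complexity of (23) in $\mathcal W$ is exponentially smaller than the number of linear solves required by Theorem 6.

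**Proposition 8.** *For problem (23) and $\gamma$ small enough, there are smooth feasible pairs $z^k$ with $\mu(z^k)\le3\cdot2^{-2^k}$ such that every segment $[z^k,z^{k+1}]$ lies in $\mathcal W$.*

**Proof.** In this proof the constants do not depend on $\gamma$. Set

$$
x:=|2t-1|,\qquad\eta_k:=2^{-2^k},\qquad\omega_k(t):=\eta_k+\frac{\eta_k^2}{x^2+\eta_k^2},
$$

so that $\int_0^1\omega_k\le3\eta_k$. As in [4], let $\phi_\varepsilon(v):=\frac12(v+\sqrt{v^2+4\varepsilon})$. The equation

$$
p=\tfrac34+\int_0^1\phi_{\omega_k(t)}(2t-p)\,dt
$$

has a unique root $p_k$, since its right side is continuous and decreasing in $p$. The pair $u^k:=\phi_{\omega_k}(2t-p_k)$, $s^k:=\phi_{\omega_k}(p_k-2t)$ is feasible, and $u^ks^k=\omega_k$. Thus $\mu(z^k)\le3\eta_k$.

By Lemma 4(i), $|p_k-1|\le\|u^k-u_0\|_2\le C\sqrt{\eta_k}\le C\sqrt{\omega_k}$. Hence

$$
w^k:=u^k+s^k=\sqrt{(2t-p_k)^2+4\omega_k}\asymp x+\sqrt{\omega_k}.
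$$

Since $\sqrt{\omega_{k+1}}\ge\eta_k$, we obtain

$$
u^ks^{k+1}+u^{k+1}s^k\ge\min(u^k,s^k)\,w^{k+1}\ge\frac{\omega_k\,w^{k+1}}{w^k}\ge c\,\frac{\omega_k\,(x+\eta_k)}{x+\sqrt{\omega_k}}\ge c\,\eta_k .
$$

The last inequality holds because $\omega_k(x+\eta_k)$ is at least $\eta_kx$, and also at least $\eta_k\sqrt{\omega_k}$.

At the point $\theta z^k+(1-\theta)z^{k+1}$ we therefore have

$$
us\ge\theta^2\eta_k+c\,\theta(1-\theta)\eta_k+(1-\theta)^2\eta_{k+1}\ge c\,\big(\theta\eta_k+(1-\theta)\eta_{k+1}\big).
$$

The function $\mu$ is convex on the set of feasible pairs. So at the same point $\mu\le3(\theta\eta_k+(1-\theta)\eta_{k+1})$, and $us\ge c\mu/3$. ∎

The obstruction is also visible after discretization. Restrict (23) to controls that are constant on each of $N$ equal intervals, with $N$ even. If $t_i$ are the midpoints, the feasibility equation becomes

$$
s_i=u_i-2t_i+\tfrac34+\frac1N\sum_ju_j .
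$$

Define $\mu$, $e$ and $\mathcal N$ as before, with averages in place of integrals. The solution $u_{0,i}=[2t_i-1]_+$, $s_{0,i}=[1-2t_i]_+$ is strictly complementary, so the finite-dimensional superlinear theory applies. However, the fast phase is delayed as the mesh is refined.

**Corollary 9.** *For this discretization, joining $\mu=1$ to $\mu\le\varepsilon<1$ inside $\mathcal N$ takes at least*

$$
c\,\frac{\log(m+1)}m\,\log\min\Big(\frac1\varepsilon,\,N^2\Big)
$$

*arcs of degree $m$, where $c>0$ depends only on $\gamma$.*

**Proof.** The discrete operator $K$ satisfies (9) uniformly in $N$, so Lemma 4(i) holds uniformly in $N$. As in Theorem 5, we get (13) for the values $x'=1/N,3/N,\dots,1-1/N$ taken by $u_0+s_0$.

Every $x\in[0,1]$ is within $1/N$ of such a value $x'$, and $x+\sqrt\mu\asymp x'+\sqrt\mu$ when $\mu\ge N^{-2}$. Values $x>1$ are treated by rescaling, as before. Thus (13) holds for all $x\ge0$ on $\mathcal N\cap\{N^{-2}\le\mu\le1\}$. Stop the chain of arcs when $\mu$ first equals $\max(\varepsilon,N^{-2})$, and conclude with Theorem 1 as in the proof of Theorem 5. ∎

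## 6 Concluding remarks

In a fixed convex quadratic program, each component of the central path eventually behaves like $1$, $\sqrt\varepsilon$ or $\varepsilon$. One change of parameter then suits all components. Near a junction, a component passes from the order $\sqrt\varepsilon$ to the order $\varepsilon/x$ when $\varepsilon$ is about $x^2$, and every small $x$ occurs. The transitions never end. Theorem 5 shows that an arc of degree $m$ can absorb about $m/\log m$ dyadic scales of them, and no more.

Under (H2), a method that starts from a $C^2$ point and converges superlinearly with a bounded number of solves per step must depart from Theorem 6 in one of three ways. It may leave every fixed wide neighborhood, violate the bounds (15), or use an operation outside (14). The pointwise operations of [13, 17] are of the third kind. We do not know whether either of the first two suffices alone. We have also not extended Theorem 6 to a general matrix $R(t)$ or to junctions that are not regular, although Theorem 5 covers both.
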